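# Discretizing Reward Models Without an Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretization promises to erase the spurious distinctions that a reward model draws between equally good responses. Viswanathan et al. (2026) measure its benefit by the average of *discriminative ability* (on adjacent utility classes) and *specificity*. In their uniform-noise model, the raw reward scores $5/6$ at its best tolerance, while correctly placed thresholds score $1$. Those thresholds depend on a per-prompt offset, which an algorithm must infer from the rewards of $n$ rollouts.

We determine how much of the gain survives in the same model. With $m$ utility levels and a known reward scale, the minimax loss is $\Theta(\min\{1,m^2/n\})$. With too few rollouts, the gain changes sign. For large $m$ and an explicit utility distribution, *every* algorithm with $3\le n\le cm^2$ scores below $5/6$ at some offset, where $c>0$ is an absolute constant. When $n\to\infty$ and $n=o(m^2)$, the minimax score tends to exactly $3/4$, which a randomly shifted grid attains. The rate $m^2/n$ is attained by choosing the unit grid that minimizes the variance of the rounded rewards. For two equally likely levels, the minimax loss is $(1+o(1))/n$, and eight rollouts recover less than half of the oracle's gain.

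## 1 Introduction

A policy trained by reinforcement learning can exploit any difference in reward, whether or not it reflects a difference in quality. Viswanathan et al. (2026) call a reward model *oversensitive* when it separates responses of equal utility, and they propose discretization as a remedy. They model reward as a linear function of integer utility plus uniform noise. For binary utility, they prove that a threshold between the classes raises the average of discriminative ability and specificity from at most $5/6$ to $1$. They expect their analysis to extend to more levels.

Perfect thresholds do exist for any number of levels, but placing them requires the reward's offset on the given prompt. Pairwise preferences do not identify this offset. Their *reward clustering* algorithm therefore works from a batch of rollouts, and their theory does not say what such an algorithm can achieve. **We show that, in the same model, finding the thresholds takes order $m^2$ rollouts in the worst case, and that with many levels and too few rollouts every discretization algorithm can score worse than the raw reward.**

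| Method | Combined score |
|---|---|
| Oracle thresholds | $1$ |
| Raw reward at its best tolerance | $5/6$ |
| Best algorithm, $n\ge m^2$ (Theorem 3.2) | $1-\Theta(m^2/n)$ |
| Best algorithm, $m$ large and $3\le n\le cm^2$ (Theorem 2.7) | below $5/6$ |
| Best algorithm, $n\to\infty$ and $n=o(m^2)$ (Corollary 2.6) | $3/4+o(1)$ |
| Best algorithm, two equally likely levels, $n=8$ (Theorem 4.1) | between $0.873$ and $0.911$ |

*Table 1: Scores under uniform noise, with discriminative ability measured on adjacent classes. Algorithms know the reward scale. They face the worst offset and, except in the last row, the worst distribution on $m$ levels.*

Two obstacles combine to produce these bounds. First, the reward intervals of neighboring classes touch, so a class boundary appears only as a small step in the reward density. Second, discrete labels make ties transitive. A tolerance can tie $a$ with $b$ and $b$ with $c$ while separating $a$ from $c$, but labels cannot. Transitivity is free when the boundaries are known. When they are hidden and the batch is dense, its limiting cost is exactly $5/6-3/4=1/12$.

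We prove these limits in §2, where we also identify the limiting tradeoff between discriminative ability and specificity. In §3 we give a rate-optimal algorithm, and in §4 we treat binary utility at practical batch sizes.

## 2 Problem Formulation

### 2.1 Discretizers, Discriminative Ability, and Specificity

**Definitions.** Fix a prompt. Viswanathan et al. write the reward as $su+d+\eta$, with integer utility $u$ and noise $\eta\sim\mathrm{Unif}(-s/2,s/2)$. We reveal $s$ to the algorithm and rescale so that $s=1$. With $\theta=d-1/2$, a batch consists of

$$r_i=\theta+u_i+\xi_i,\qquad u_i\sim w,\qquad \xi_i\sim\mathrm{Unif}(0,1),\qquad i=1,\dots,n,$$

where all draws are independent and $n\ge2$. The *offset* $\theta\in\mathbb R$ is unknown. The distribution $w$ is supported on $\{1,\dots,m\}$, with $m\ge2$, and we set $w_j=0$ elsewhere. Each reward has density $p_\theta(x)=w_{\lfloor x-\theta\rfloor}$. Write

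$$W=\sum_j w_j^2,\qquad W'=\sum_j w_jw_{j-1}\le W,$$

and assume $W'>0$, so that adjacent classes occur.

A *discretizer* is any measurable map from the $n$ rewards and an independent random seed to integer labels $A_1,\dots,A_n$. It need not use thresholds or preserve order. We evaluate it on a uniformly random ordered pair from the batch. Equivalently, we shuffle its inputs at random and evaluate the pair $(1,2)$. The pairs $(r_i,A_i)$ are then exchangeable. Define

$$D=P(A_1>A_2\mid u_1=u_2+1),\qquad \mathrm{Spec}=P(A_1=A_2\mid u_1=u_2),\qquad T=\frac{D+\mathrm{Spec}}2.$$

We call $1-\mathrm{Spec}$ the *oversensitivity* and $1-T$ the *loss*. The minimax score is

$$T^*(n,m)=\sup_{\text{discretizers}}\ \inf_{w,\theta}\ T.$$

All our impossibility results hold even if the discretizer knows $w$.

Reward clustering is a discretizer in this sense when its dropout variance estimates are independent of the offset, utilities and noise, since they can then be included in the seed. Because it uses rewards only through their differences, our bounds then apply to it at every offset.

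**The two baselines.** The oracle labels $\lfloor r_i-\theta\rfloor$ equal the utilities and score $1$. For the raw reward, put

$$z=r_1-r_2,\qquad \Lambda(z)=\max\{0,1-|z|\}.$$

The gap $z$ has density $\Lambda(z)$ given $u_1=u_2$, and density $\Lambda(z-1)$ given $u_1=u_2+1$. Treating gaps of at most $\epsilon\in[0,1)$ as ties gives $D=1-\epsilon^2/2$ and $\mathrm{Spec}=\epsilon(2-\epsilon)$. The best tolerance is $\epsilon=2/3$, where $D=7/9$, $\mathrm{Spec}=8/9$ and $T=5/6$ (Viswanathan et al., 2026, §2.5).

Throughout, $c$ and $C$ denote positive absolute constants that may change between appearances.

### 2.2 A randomly shifted grid scores 3/4

To describe the whole tradeoff, we weight oversensitivity by $\mu\in(0,3]$ and study

$$J_\mu=D-\mu(1-\mathrm{Spec}).$$

Note that $J_1=2T-1$. Define $k(z)=\Lambda(z-1)-2\mu\Lambda(z)$. This function is nonpositive for $z\le0$, vanishes outside $(-1,2)$, and satisfies

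$$k(z)=(1+2\mu)z-2\mu\ \text{ on }[0,1],\qquad k(z)=2-z\ \text{ on }[1,2].$$

On $(0,2)$ it changes sign once, from negative to positive. Also $\int_0^2zk(z)\,dz=1-\mu/3\ge0$. Hence there is a unique $h\in(0,2]$ with

$$\int_0^h zk(z)\,dz=0,\tag{1}$$

and $k\ge0$ on $[h,\infty)$. Let $G(\mu)=\int_h^2k(z)\,dz$. For $\mu=1$ we get $h=1$ and $G=1/2$. For $\mu=3$ we get $h=2$ and $G=0$.

**Proposition 2.1.** *Let $U\sim\mathrm{Unif}[0,h)$. The labels $A_i=\lfloor(r_i-U)/h\rfloor$ have $J_\mu=G(\mu)$ for every $n$, $w$ and $\theta$. In particular, a randomly shifted unit grid has $T=3/4$.*

**Proof.** Given the rewards, $A_1>A_2$ has probability $\min\{1,z/h\}$ if $z>0$, and probability zero otherwise. Therefore $J_\mu=\int_0^2k(z)\min\{1,z/h\}\,dz$, which equals $G(\mu)$ by (1). ∎

This grid ignores the data when placing its thresholds. We will see that it can nevertheless be asymptotically optimal.

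### 2.3 The offset can stay hidden for order m² rollouts

Our hard instance is the bell-shaped *sine distribution*

$$w_j=\frac2{m+1}\sin^2\frac{\pi j}{m+1},\qquad j=1,\dots,m.$$

We use it for the rest of §2 and write $p=p_0$.

**Proposition 2.2.** *The sine distribution is unimodal and satisfies*

$$w_j\le\frac2m,\qquad |w_j-w_{j-1}|\le\frac{2\pi}{m^2},\qquad W\ge\frac1m,\qquad 1-\frac{W'}W\le\frac C{m^2}.$$

*Moreover, for $\theta\in[0,1]$,*

$$\int\bigl(\sqrt{p_\theta}-\sqrt p\bigr)^2\le\frac{\pi^2\theta}{m^2}.\tag{2}$$

**Proof.** Unimodality and the first two bounds follow from the formula, which also vanishes at $j=0$ and $j=m+1$. The third bound is Cauchy–Schwarz. The fourth follows from $W-W'=\frac12\sum_j(w_j-w_{j-1})^2$.

Let $v_j=\sqrt{w_j}$ and $\alpha=\pi/(m+1)$. The two densities differ only on the intervals $[j,j+\theta)$, so the integral in (2) equals $\theta\sum_j(v_j-v_{j-1})^2$. We have $v_{j-1}+v_{j+1}=2v_j\cos\alpha$ for $1\le j\le m$. Summation by parts gives $\sum_j(v_j-v_{j-1})^2=2-2\cos\alpha\le\alpha^2$. ∎

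We now compare two experiments. In both, $\theta\sim\mathrm{Unif}[0,1)$ and $u_i=\lfloor r_i-\theta\rfloor$.

- In the *true* experiment $P$, the rewards are i.i.d. from $p_\theta$ given $\theta$.
- In the *blind* experiment $Q$, the rewards are i.i.d. from $p$ and independent of $\theta$.

Our scores condition on events of probability about $1/m$. We therefore need a comparison that remains useful after division by $W$.

**Proposition 2.3.** *Let $F$ be a function of the offset, rewards and seed, with $|F|\le6$ and $F=0$ whenever $|z|>2$. Then*

$$\frac{|E_PF-E_QF|}W\le C\left(\sqrt{\frac{E_QF^2}W}\cdot\frac{\sqrt n}m+\frac n{m^2}\right).$$

The proof is in Appendix A.

A bar will denote the average of a true score over $\theta\sim\mathrm{Unif}[0,1)$. An upper bound on this average also holds for the score at some offset. Put

$$b_{ij}=\mathbf 1\{A_i>A_j\},\qquad b=b_{12},\qquad \psi=\mathbf 1\{u_1=u_2+1\}-2\mu\,\mathbf 1\{u_1=u_2\}.$$

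By exchangeability, $E_P[\psi b]/W=(W'/W)\bar D-\mu(1-\overline{\mathrm{Spec}})$. Thus

$$\bar J_\mu\le\frac{E_P[\psi b]}W+\frac C{m^2}.\tag{3}$$

Under $Q$, the class boundaries form a unit grid with an independent uniform shift, so $Q(u_1-u_2=j\mid\text{rewards, seed})=\Lambda(z-j)$. Let $g$ be the density of $z$ under $Q$. We obtain

$$E_Q[\psi\mid\text{rewards, seed}]=k(z),\qquad g(z)=\int p(x)p(x+z)\,dx\le W,\tag{4}$$

where the last inequality is Cauchy–Schwarz.

### 2.4 Random grids are asymptotically optimal when m ≪ n ≪ m²

Any assignment of labels obeys the triangle inequality

$$b_{ij}\le b_{il}+b_{lj}.\tag{5}$$

A suitable weighted average of (5) shows that, in a dense batch, separating pairs with gaps below $h$ brings essentially no net benefit.

**Proposition 2.4.** *For the sine distribution, $n\ge3$, $\mu\in(0,3]$ and every discretizer,*

$$E_Q\bigl[k(z)\,b\,\mathbf 1\{0<z\le h\}\bigr]\le C\left(\frac1{m^2}+\frac1{\sqrt{mn}}\right).$$

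Appendix B constructs the weights and gives the proof.

**Theorem 2.5.** *For the sine distribution on $m\ge2$ levels, every discretizer with $n\ge3$ satisfies, for all $\mu\in(0,3]$,*

$$\bar D-\mu\bigl(1-\overline{\mathrm{Spec}}\bigr)\le G(\mu)+C\left(\sqrt{\frac mn}+\frac{\sqrt n}m\right).$$

**Proof.** The left side is at most $1$ and $G(\mu)\ge0$, so we may assume $n\le m^2$. By (4), $E_Q[\psi b]=E_Q[k(z)b]$. We split this expectation into three ranges.

Gaps $z\le0$ contribute at most zero. Gaps $z>h$ contribute at most $WG(\mu)$, because $k\ge0$ there and $g\le W$. Proposition 2.4 covers the remaining gaps. Since $W\ge1/m$,

$$\frac{E_Q[\psi b]}W\le G(\mu)+C\left(\frac1m+\sqrt{\frac mn}\right).$$

Now apply Proposition 2.3 to $F=\psi b$. We have $E_QF^2\le36\,Q(|z|\le2)\le144W$, so passing from $Q$ to $P$ costs at most $C\sqrt n/m$. Inequality (3) completes the proof. ∎

By Proposition 2.1, the value $G(\mu)$ cannot be improved for any $\mu\in(0,3]$. The case $\mu=3$ makes no reference to the raw baseline. On this instance, when $m\ll n\ll m^2$, *a discretizer's average oversensitivity is at least one third of its average discriminative ability*, up to $o(1)$.

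**Corollary 2.6.** *For all $n\ge3$ and $m\ge2$,*

$$\frac34\le T^*(n,m)\le\frac34+C\left(n^{-1/6}+\frac{\sqrt n}m\right).$$

**Proof.** The lower bound is Proposition 2.1. For the upper bound, apply Theorem 2.5 with $\mu=1$ to the sine distribution on $\min\{m,\lceil n^{2/3}\rceil\}$ levels. ∎

### 2.5 With many levels, every discretizer can be worse than the raw reward

With two rollouts, a discretizer can copy the tolerance rule and score $5/6$. Three rollouts are already enough to make this impossible.

**Theorem 2.7.** *There are absolute constants $c>0$ and $m_0$ such that the following holds for the sine distribution. If $m\ge m_0$ and $3\le n\le cm^2$, then every discretizer has*

$$\bar T\le\frac56-c\min\left\{1,\frac nm\right\}.$$

**Proof.** Take $\mu=1$ and assume $n\le m^2$. We compare the discretizer with the tolerance rule. Define

$$\chi_{ij}=b_{ij}-\mathbf 1\{r_i-r_j>2/3\},\qquad \chi=\chi_{12},\qquad R=\frac{E_Q|k(z)\chi|}W.$$

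Since $k\le0$ below $2/3$ and $k\ge0$ above it, (4) gives $E_Q[\psi\chi]=-WR$. Thus $R$ is the cost of departing from the tolerance rule in the blind experiment.

*Step 1: Transitivity forces departures.* For each level $j$, consider the three intervals

$$j+[0,0.05),\qquad j+[0.45,0.5),\qquad j+[0.9,0.95).$$

Let $N_1,N_2,N_3$ count the rewards in them, and let $N=N_1+N_2+N_3$. Take one reward from each interval. The two inner gaps lie in $(0.4,0.5)$ and the outer gap lies in $(0.85,0.95)$. The tolerance rule separates only the outer pair, which (5) forbids. So $\chi\ne0$ on at least one of these three pairs, each ordered with the higher reward first. On all three, $|k|\ge1/2$.

A pair belongs to at most $N$ such triples. Level $j$ therefore contributes at least $N_1N_2N_3/(2N)$ to $\sum_{i\ne l}|k(r_i-r_l)\chi_{il}|$, with the convention $0/0=0$. Let $B\sim\mathrm{Bin}(n-3,3w_j/20)$, whose mean is at most $n/m$. Summing over triples of indices and applying Jensen's inequality gives

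$$E_Q\frac{N_1N_2N_3}N=n(n-1)(n-2)\left(\frac{w_j}{20}\right)^3E\frac1{3+B}\ge\frac{n(n-1)(n-2)\,w_j^3}{8000\,(3+n/m)}.$$

The full sum over $i\ne l$ has expectation $n(n-1)WR$. Cauchy–Schwarz gives $\sum_jw_j^3\ge W^2\ge W/m$. Hence

$$R\ge\frac{n-2}{16000\,(3m+n)}\ge c\min\left\{1,\frac nm\right\}.\tag{6}$$

*Step 2: Information about the offset cannot repay this cost.* For every $\delta>0$, the set $\{z\in(-1,2):|k(z)|\le\delta\}$ has length at most $3\delta$. Also $|\psi|\le2$, and $\psi=0$ unless $-1<z<2$. Splitting according to whether $|k(z)|\le\delta$ and using (4),

$$\frac{E_Q[\psi^2\chi^2]}W\le4\left(3\delta+\frac R\delta\right).$$

At $\delta=\sqrt R$ the right side is $16\sqrt R$. Proposition 2.3 and Young's inequality now give

$$\frac{E_P[\psi\chi]}W\le-R+CR^{1/4}\frac{\sqrt n}m+\frac{Cn}{m^2}\le-\frac R2+C\left(\frac n{m^2}\right)^{2/3}.$$

The tolerance rule has $E_P[\psi\mathbf 1\{z>2/3\}]/W=\frac79\cdot\frac{W'}W-\frac19\le\frac23$. Combining this with (3) and (6),

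$$2\bar T-1\le\frac23-c\min\left\{1,\frac nm\right\}+C\left(\frac n{m^2}\right)^{2/3}.$$

Finally,

$$\frac{(n/m^2)^{2/3}}{\min\{1,n/m\}}\le\max\left\{m^{-1/3},\ (n/m^2)^{2/3}\right\}.$$

When $m$ is large enough and $n/m^2$ is small enough, the positive error term is therefore at most half the negative term in magnitude. ∎

### 2.6 Related formulations

The model, the metrics and the values $5/6$ and $1$ are due to Viswanathan et al. (2026). Their theorems use thresholds computed from the true class means, so our results do not contradict them. We know of no earlier minimax analysis of these metrics. Cole (2026) identifies policy changes that are invisible to binarized judges, and Abdaljalil et al. (2026) derive limits on best-of-$N$ selection with discrete judges. Both study what a given discrete scale conceals, whereas we ask whether the right scale can be found from a batch.

Several of our tools are classical. Intransitive ties under a tolerance are the subject of Luce's (1956) semiorders, and Sankaran et al. (2024) discuss the resulting conflict when ranking noisy measurements. Charikar (2002) uses the triangle inequality to constrain hashing schemes. Counting inconsistent triangles is a standard lower-bound method in correlation clustering (Bansal et al., 2004). Randomly shifted grids come from dithered quantization (Schuchman, 1964).

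Our hard instance is a discrete version of the squared-cosine density, which minimizes Fisher information on an interval (see Bickel, 1981). Step 2 above is a margin argument in the style of Mammen and Tsybakov (1999). Finally, Janson (2006) computes how the moments of a rounded variable depend on the grid's shift. Our algorithm uses this dependence to locate the classes.

## 3 Discretization via *Minimum-Variance Rounding*

**Choosing the Grid.** Suppose a unit grid is misaligned by $\delta\in(0,1)$. Up to a common constant, it returns the utility minus an independent Bernoulli$(\delta)$ variable. This adds $\delta(1-\delta)$ to the variance, whatever the utility distribution. *Minimum-variance rounding* therefore proceeds as follows.

1. Choose $t\in[0,1)$ to minimize the sample variance of $\lfloor r_1-t\rfloor,\dots,\lfloor r_n-t\rfloor$.
2. Output $A_i=\lfloor r_i-t\rfloor$.

Sorting the fractional parts and maintaining running sums takes $O(n\log n)$ operations. The algorithm needs the reward scale, but not $m$, $w$ or the shape of the noise.

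**Proposition 3.1.** *Let the $\xi_i$ be i.i.d. from any continuous distribution on $(0,1)$, independent of the utilities. For every $w$ on $m$ levels and every $\theta$, minimum-variance rounding has*

$$\min\{D,\mathrm{Spec}\}\ge1-\frac{160(m-1)^2}n.$$

The proof is in Appendix C.

**Optimality.** Under uniform noise, no discretizer has a better rate.

**Theorem 3.2.** *For all $n\ge2$ and $m\ge2$,*

$$\frac1{5120}\min\left\{1,\frac{m^2}n\right\}\le1-T^*(n,m)\le\min\left\{\frac14,\frac{160(m-1)^2}n\right\}.$$

**Proof.** The upper bound combines Propositions 2.1 and 3.1. For the lower bound, we use Le Cam's two-point method with the sine distribution and the offsets $0$ and $\delta=\min\{1/2,m^2/(40n)\}$. Subscripts on scores indicate the offset.

Consider the event

$$\mathcal E=\bigcup_j\{j\le r_2<j+\delta\le r_1<j+1\}.$$

On its $j$th part, the pair has equal utilities and density $w_j^2$ at offset $0$. It has adjacent utilities and density $w_jw_{j-1}$ at offset $\delta$. Any output is wrong at one of these offsets, so

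$$W(1-\mathrm{Spec}_0)+W'(1-D_\delta)\ge\int_{\mathcal E}\min\{p_0^{\otimes n},p_\delta^{\otimes n}\}\ge\delta(1-\delta)(1-V)\sum_jw_j\min\{w_j,w_{j-1}\}.$$

Here $V$ is the total variation distance between $p_0^{\otimes(n-2)}$ and $p_\delta^{\otimes(n-2)}$. The squared Hellinger distance $\int(\sqrt f-\sqrt{\tilde f})^2$ is subadditive over products and bounds the squared total variation distance. So (2) gives $V^2\le n\pi^2\delta/m^2<1/4$.

Concavity of the sine on $[0,\pi]$ gives $w_{j-1}\ge w_j/4$ for $2\le j\le m$. Since $w_1=w_m$, we also have $w_1^2\le W/2$. The last sum is therefore at least $W/8$. Using $W'\le W$,

$$(1-\mathrm{Spec}_0)+(1-D_\delta)\ge\delta/32.$$

At one of the two offsets, $1-T\ge\delta/128$, which implies the claim. ∎

For large $m$, the worst-case comparison with the raw reward is now settled up to constant factors. The best discretizer loses when $3\le n\le cm^2$ and wins when $n>960(m-1)^2$.

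## 4 Binary Utility at Practical Batch Sizes

Viswanathan et al. (2026) prove their theorem for two utility levels and train with eight rollouts. For two equally likely levels, we can give explicit bounds with the sharp leading constant. Let $T^*_{\mathrm{bin}}(n)$ be the supremum over discretizers of $\inf_\theta T$ when $w=(1/2,1/2)$.

**Theorem 4.1.** *Under uniform noise, for $n\ge4$ and $B\sim\mathrm{Bin}(n,1/2)$,*

$$\frac{P(B\ge3)}n-\frac{3P(B\ge4)}{2n(n-1)}\le1-T^*_{\mathrm{bin}}(n)\le\frac{1+2^{2-n}}n.$$

*The upper bound holds for the rule that thresholds halfway between the smallest and largest reward. In particular, $1-T^*_{\mathrm{bin}}(n)=(1+o(1))/n$.*

The proof is in Appendix D. At $n=8$, the two binomial probabilities are $219/256$ and $163/256$, so

$$0.873\le T^*_{\mathrm{bin}}(8)\le0.911.$$

Discretization does help here. However, its worst-case gain over the raw reward is below $0.078$, less than half of the oracle's $1/6$.

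## 5 Limitations

Our lower bounds use the uniform-noise model, in which neighboring classes touch. Narrower noise leaves gaps that can reveal the boundaries, and we prove nothing about Gaussian noise. We measure discriminative ability on adjacent classes; including distant classes would add easy comparisons and change the scores.

The discretizer sees only rewards. Utility labels, or uncertainty estimates that carry information about class boundaries, could evade our bounds. If rollouts for one prompt are pooled across batches, then $n$ counts all of them.

The constants in §2 are not optimized, and Theorem 2.7 does not establish a reversal for a small number of levels. Finally, we report no experiments, and our bounds concern discriminative ability and specificity rather than the quality of a trained policy.

## 6 Conclusion

In the uniform-noise model, perfect discretizations always exist, but finding one from rewards alone has minimax loss $\Theta(\min\{1,m^2/n\})$. Minimum-variance rounding attains this rate. When the batch is large but much smaller than $m^2$, no algorithm asymptotically improves on a random grid in the worst case. The oracle's gain of $1/6$ over the best-tolerance raw reward then becomes a deficit of $1/12$.

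## Appendix A. Proof of Proposition 2.3 (Comparing the true and blind experiments)

Let $f_P$ and $f_Q$ be the joint densities of the offset, rewards and seed. Define

$$H^2=\int_{|z|\le2}\bigl(\sqrt{f_P}-\sqrt{f_Q}\bigr)^2.$$

Fix $\theta$. Write $\prod_i\sqrt{p_\theta(r_i)}-\prod_i\sqrt{p(r_i)}$ as a sum of three terms by changing the first factor, then the second, then the remaining $n-2$ together.

In each squared term, at least one of $r_1,r_2$ appears only through a density bounded by $2/m$. Integrating that variable over $|z|\le2$ contributes at most $8/m$. By (2) and subadditivity of squared Hellinger distance, the remaining integrals are at most $\pi^2/m^2$, $\pi^2/m^2$ and $(n-2)\pi^2/m^2$. The square of a sum of three terms is at most three times the sum of their squares. Hence

$$H^2\le\frac{24\pi^2n}{m^3},\qquad \frac{H^2}W\le\frac{24\pi^2n}{m^2}.$$

Now use the identity

$$f_P-f_Q=2\sqrt{f_Q}\bigl(\sqrt{f_P}-\sqrt{f_Q}\bigr)+\bigl(\sqrt{f_P}-\sqrt{f_Q}\bigr)^2.$$

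Multiply by $F$, integrate, and apply Cauchy–Schwarz to obtain

$$|E_PF-E_QF|\le2H\sqrt{E_QF^2}+6H^2.$$

Dividing by $W$ proves the claim. ∎

## Appendix B. Proof of Proposition 2.4 (Separating short gaps brings little net benefit)

**The weights.** Define

$$\gamma(z)=z^{-3}\int_0^zt^2k'(t)\,dt\qquad\text{for }0<z\le h,$$

and set $\gamma=0$ elsewhere. Since $|k'|\le7$ almost everywhere on $(0,2)$, we have $|\gamma|\le7/3$. Integration by parts and (1) give $h\gamma(h)=k(h)\ge0$.

The function $z^3\gamma(z)$ starts at zero, increases up to $\min\{1,h\}$, and decreases from there to $h$. Its final value is nonnegative, so $\gamma\ge0$ everywhere.

Differentiating the definition gives $z\gamma'+3\gamma=k'$ almost everywhere on $(0,h)$. It follows that

$$z\gamma(z)-2\int_z^h\gamma(t)\,dt=k(z)\qquad\text{for }0<z\le h,\tag{7}$$

because the two sides have the same derivative and agree at $h$.

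**Averaging the triangle inequality.** We work under $Q$. Multiply $b_{12}-b_{13}-b_{32}\le0$ by the nonnegative integrable weight

$$\frac{\gamma(r_1-r_2)}{p(r_3)}\,\mathbf 1\{r_2<r_3<r_1\}$$

and take expectations. Exchange the indices $2$ and $3$ in the term containing $b_{13}$. Exchange $1$ and $3$ in the term containing $b_{32}$. This gives $E_Q[bX(r_3)]\le0$, where $X=0$ unless $0<z\le h$, and on that event

$$X(y)=\frac{\gamma(z)}{p(y)}\mathbf 1\{r_2<y<r_1\}-\frac{\gamma(r_1-y)}{p(r_2)}\mathbf 1\{y<r_2\}-\frac{\gamma(y-r_2)}{p(r_1)}\mathbf 1\{y>r_1\}.$$

By exchangeability again,

$$E_Q[b\hat X]\le0,\qquad\text{where }\hat X=\frac1{n-2}\sum_{l=3}^nX(r_l).\tag{8}$$

**Concentration.** Condition on $r_1,r_2$ with $0<z\le h$, and let $q=\min\{p(r_1),p(r_2)\}>0$. Unimodality gives $p\ge q$ between $r_2$ and $r_1$.

The first term of $X(r_3)$ has conditional mean exactly $z\gamma(z)$. Proposition 2.2 gives $|p(x)-p(y)|\le C/m^2$ whenever $|x-y|\le2$. So each of the two subtracted terms has conditional mean within $C/(m^2q)$ of $\int_z^h\gamma$. By (7),

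$$\bigl|E_Q[X(r_3)\mid r_1,r_2]-k(z)\bigr|\le\frac C{m^2q}.$$

Also $|X|\le3/q$, and $X$ vanishes outside $[r_1-h,r_2+h]$. This interval has probability at most $8/m$, so the conditional variance of $X(r_3)$ is at most $C/(mq^2)$. The terms of $\hat X$ are conditionally i.i.d., and $n-2\ge n/3$. Therefore

$$E_Q\bigl[|\hat X-k(z)|\ \big|\ r_1,r_2\bigr]\le\frac Cq\left(\frac1{m^2}+\frac1{\sqrt{mn}}\right).\tag{9}$$

To remove the conditioning, note that

$$E_Q\frac{\mathbf 1\{0<z\le h\}}q\le\iint_{0<x-y\le2}\bigl(p(x)+p(y)\bigr)\,dx\,dy=4.\tag{10}$$

Finally, (8) and $0\le b\le1$ imply

$$E_Q\bigl[k(z)\,b\,\mathbf 1\{0<z\le h\}\bigr]\le E_Q\bigl[|k(z)-\hat X|\,\mathbf 1\{0<z\le h\}\bigr].$$

Inequalities (9) and (10) bound the right side as required. ∎

## Appendix C. Proof of Proposition 3.1 (Minimum-variance rounding has loss O(m²/n))

We use a standard maximal inequality. Let $S'_j$ be the sum of the first $j$ draws without replacement from a finite population with mean zero and range at most $M$. Then $E\exp(\lambda S'_j)\le\exp(\lambda^2jM^2/8)$ (Hoeffding, 1963), and $S'_j/j$ is a reverse martingale (Serfling, 1974). Doob's inequality, optimized over $\lambda$, gives

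$$P\left(\max_{j\ge a}\frac{S'_j}j\ge x\right)\le\exp\left(-\frac{2ax^2}{M^2}\right)\qquad\text{for integers }a\ge1\text{ and }x>0.\tag{11}$$

**The form of the output.** Condition on all the utilities. Let $\bar u$ be their mean and put $M=m-1$. Up to a common integer,

$$\lfloor r_i-t\rfloor=u_i-\mathbf 1\{\xi_i<\delta\},$$

where $\delta$ is the fractional part of $t-\theta$. So every candidate grid subtracts one from the utilities of the $\ell$ responses with the smallest noise, for some $0\le\ell\le n$. The choice $\ell=0$ is always available.

Let $S_\ell$ be the sum of $u_i-\bar u$ over those $\ell$ responses. The subtraction changes the centered sum of squares by $-2S_\ell+\ell(n-\ell)/n$. Any minimizer therefore satisfies

$$S_\ell\ge\frac{\ell(n-\ell)}{2n}.\tag{12}$$

If the chosen $\ell$ is at most $n/2$, call those $\ell$ responses *low errors*. Otherwise, call the other $n-\ell$ responses *high errors*. Every remaining response receives its utility plus a common constant.

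**Low errors.** The noise rank $I$ of response 1 is uniform on $\{1,\dots,n\}$. Independently of $I$, the other responses appear in uniformly random order. If response 1 is a low error, then (12) gives $S_\ell\ge\ell/4$ for some $\ell$ with $I\le\ell\le n/2$.

Let $S'_j$ be the partial sums of the other $n-1$ utilities, taken in noise order and centered at their own mean. For $\ell\ge I$,

$$S_\ell=\left(1-\frac{\ell-1}{n-1}\right)(u_1-\bar u)+S'_{\ell-1}\le M+S'_{\ell-1}.$$

If $I\ge8M$, a low error thus requires $S'_{\ell-1}\ge(\ell-1)/8$ for some $\ell\ge I$. By (11), this has conditional probability at most $\exp(-(I-1)/(32M^2))$. Averaging over $I$, response 1 is a low error with probability at most

$$\frac1n\left(8M+\sum_{a\ge1}e^{-a/(32M^2)}\right)\le\frac{40M^2}n.$$

**High errors.** If $\ell>n/2$, the sum of $\bar u-u_i$ over the $n-\ell$ responses with the largest noise equals $S_\ell$. By (12), this is at least $(n-\ell)/4$. The same argument applies after negating the utilities and reversing the noise order.

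Given any utilities, responses 1 and 2 therefore avoid both kinds of error with probability at least $1-160M^2/n$. In that case $A_1-A_2=u_1-u_2$, which proves both bounds. ∎

## Appendix D. Proof of Theorem 4.1 (The minimax loss for two equally likely levels)

The rewards are i.i.d. uniform on $(\tau-1,\tau+1)$, where $\tau=\theta+2$ is the class boundary. Let $t=(r_{\max}-r_{\min})/2$. We use three standard facts about uniform order statistics.

- The variable $t$ has density $n(n-1)t^{n-2}(1-t)$ on $(0,1)$.
- Given $t$, the midrange $(r_{\max}+r_{\min})/2$ is uniform within distance $1-t$ of $\tau$.
- Given the two extremes and their indices, the other rewards are i.i.d. uniform between them.

**Lower bound on the loss.** The boundaries consistent with the batch form the interval $\mathcal I=(r_{\max}-1,r_{\min}+1)$. Let $\Phi$ be the distribution function of the uniform law on $\mathcal I$, and put $\rho=|\Phi(r_1)-\Phi(r_2)|$. The law of $\rho$ does not depend on $\tau$.

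Draw $\tau$ uniformly from $[-L,L]$. Whenever $\mathcal I\subset[-L,L]$, the posterior of $\tau$ is uniform on $\mathcal I$, and $\rho$ is the posterior probability that $u_1\ne u_2$. This event has probability at least $1-2/L$. By the definitions and exchangeability,

$$1-T=2P(u_1>u_2,\ b=0)+2P(u_1=u_2,\ b=1).$$

Restrict both terms to $r_1>r_2$, condition on the rewards, and let $L\to\infty$. Every discretizer satisfies

$$\sup_\tau(1-T)\ge2E\bigl[\mathbf 1\{r_1>r_2\}\min\{\rho,1-\rho\}\bigr]=E\min\{\rho,1-\rho\}.$$

We keep only the contribution from $t>1/2$. In this range, $\mathcal I$ lies between the extremes, and each other reward falls in it with probability $\beta=(1-t)/t$.

The quantity $\min\{\rho,1-\rho\}$ is the distance between $\Phi(r_1)$ and $\Phi(r_2)$ on the circle $\mathbb R/\mathbb Z$. It is zero if neither reward is in $\mathcal I$. Otherwise, one of the two values is uniform and independent of the other, so the mean distance is $1/4$. There are $4(n-2)$ ordered pairs containing exactly one extreme and $(n-2)(n-3)$ containing none. Thus

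$$E\bigl[\min\{\rho,1-\rho\}\mid t\bigr]=\frac{4(n-2)\beta+(n-2)(n-3)(2\beta-\beta^2)}{4n(n-1)}.$$

Integrating against the density of $t$ gives

$$\sup_\tau(1-T)\ge(n-2)\int_{1/2}^1\left[\frac{n-1}2\,t^{n-3}(1-t)^2-\frac{n-3}4\,t^{n-4}(1-t)^3\right]dt.$$

The stated lower bound follows by taking $j=3$ and $j=4$ in the identity

$$\int_{1/2}^1t^{n-j}(1-t)^{j-1}\,dt=\frac{(n-j)!\,(j-1)!}{n!}\,P(B\ge j).$$

**Upper bound on the loss.** Threshold at the midrange, and call a response *misplaced* if its reward lies between the midrange and $\tau$. This rule preserves order, and $P(u_1=u_2)=1/2$. Hence

$$1-T=P(u_1\ne u_2,\ A_1=A_2)+P(u_1=u_2,\ A_1\ne A_2)\le2P(\text{response 1 is misplaced}).$$

A response that is not an extreme is misplaced with probability at most

$$E\,\frac{1-t}{4t}=\frac1{2(n-2)}.$$

The largest reward is misplaced only if all $n$ responses are in the lower class, which has probability $2^{-n}$. The same bound holds for the smallest reward. Therefore

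$$1-T\le2\left(\frac{n-2}n\cdot\frac1{2(n-2)}+\frac2n\cdot2^{-n}\right)=\frac{1+2^{2-n}}n.\qquad∎$$
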